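# On Private Online Collaborative Recommendation without Secure Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert, Liu and Yu showed that online collaborative recommendation has almost no trade-off between loss and differential privacy, assuming that the system's memory stays secret. We determine how much of this survives when the privacy guarantee must also cover the memory between rounds. Suppose that $n^\alpha$ of the $n$ voters are the client's peers and that the adversary is oblivious. Let the number of rounds be $T=n^{\Theta(1)}$, let $n^{-o(1)}\le\epsilon\le1$ and $n^{-O(1)}\le\delta\le n^{-2}$, and hold the other parameters constant. If $\alpha<1/2$, then $(\epsilon,\delta)$-privacy against a single breach of the memory forces loss $(1/2-o(1))T$. If $1/2<\alpha<1$, the optimal loss is $\Theta(\log n)$ against a single breach. When the memory is readable after every round, it is
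$$\log n\cdot\left(\frac{\log n}{\epsilon}\right)^{\frac{4(1-\alpha)}{2\alpha-1}+o(1)}.$$

## 1 Introduction

Consider a website that recommends one article to a reader each day, using the votes of other users. The site has to learn which voters share the reader's taste, so it keeps a record for each voter. These records may later be stolen or subpoenaed. A voter would like his/her privacy to survive such an event.

Gilbert, Liu and Yu [11] introduced a model of this problem and proposed the p-REC algorithm. It has near-optimal loss and near-optimal differential privacy at the same time, and its privacy does not depend on how many unhelpful voters there are. Their model assumes secure storage, and p-REC relies on this. In its simplest form, its memory after one round shows exactly who voted for the first recommended object.

In this paper we ask whether their result can be strengthened by removing that assumption. We study an attacker who reads the memory once (a *single breach*) and an attacker who reads it after every round (*open memory*).

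We first show that a single breach already changes the problem. With secure storage, and with $\epsilon$ and the other parameters constant, logarithmically many peers suffice. To withstand a breach, the client needs about $\sqrt n$ peers among the $n$ voters. With polynomially fewer, every algorithm has linear loss. With polynomially more, we recover the loss of p-REC, under approximate privacy and against an oblivious adversary.

We then turn to open memory, which is our main subject. Here pure privacy requires a number of peers linear in the number of rounds. Under approximate privacy, the threshold stays at $n^{1/2+o(1)}$ peers, but a polynomial trade-off between loss and $\epsilon$ appears above it. We find its exact exponent in the regime given in the abstract. For example, with $n^{3/4}$ peers the optimal loss is $\log^3n/\epsilon^2$, up to a factor $(\log n/\epsilon)^{o(1)}$. Section 4 states the results precisely.

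## 2 Model and Problem Statement

### 2.1 Recommendation System Model

We use the model of [11]. There are a client and a set $\mathcal U\subseteq\{1,\dots,n\}$ of voters. In each of $T$ rounds, $m$ new objects arrive, and the client likes at least one of them. Every voter votes for one object. The system recommends an object $b_t$ and learns whether the client likes it. The *loss* is the number of disliked recommendations.

A *peer* is a voter who votes for a disliked object in at most $R$ rounds. An *instance* consists of the client's preferences, the set $\mathcal U$ and all the votes. It is *admissible* if there are at least $P$ peers and the client likes several objects in at most $D$ rounds.

We add only an explicit description of the memory. The algorithm starts in a random state $Z_0$, independent of the instance. In round $t$ it reads $Z_{t-1}$ and all of that round's votes, in the clear and with the voters' identifiers. Using fresh coins, it recommends $b_t$, receives the feedback and writes $Z_t$. Nothing else outlives the round. States lie in a countable set, and there is no limit on space or time.

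### 2.2 Differential Privacy with Exposed Memory

Distributions $F,F'$ are *$(\epsilon,\delta)$-close* if $F(S)\le e^\epsilon F'(S)+\delta$ and $F'(S)\le e^\epsilon F(S)+\delta$ for every event $S$. Two instances are *adjacent* if one is obtained from the other by deleting a voter. The following is user-level pan-privacy [8] for our problem.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-private against a single breach* if, for every $t$, the laws of $(b_1,\dots,b_T,Z_t)$ on adjacent instances are $(\epsilon,\delta)$-close. It is *$(\epsilon,\delta)$-private with open memory* if the same holds for $(Z_0,b_1,Z_1,\dots,b_T,Z_T)$.

### 2.3 Attack Model, Power of the Adversary

The attacker knows the client's preferences and has unlimited computational power. It reads the memory between rounds, without being noticed and without changing it. Instances are chosen by an oblivious adversary throughout.

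Our lower bounds assume Definition 1 only for adjacent instances that are *both admissible*. This makes the comparison with p-REC fair, since its privacy analysis uses admissibility. Our algorithms satisfy Definition 1 for all adjacent instances.

### 2.4 Notations

The number $m\ge2$ is a constant, and $O(\cdot)$ may depend on it. We assume $T\ge2$, $P\le n$, $\delta\le1/2$ and, except in Theorem 2, $0<\epsilon\le1$. The all-ones vector is $\mathbf 1$. Algorithms may know all the parameters.

### 2.5 Loss/Privacy Goal

The *worst-case expected loss* of an algorithm is its largest expected loss on an admissible instance. The *optimal loss* is the infimum of this quantity over the algorithms that meet a given privacy requirement.

## 3 Related Work

**Private recommendation and online learning.** The p-REC algorithm [11] has loss $O((R+1)\log\frac nP)$ and privacy $\epsilon=O(\frac{D+R+1}{P}\log\frac T{R+1})$. Theorem 6 of [11] shows that every algorithm, private or not, has worst-case expected loss $\Omega(R+\log\frac nP)$. We know of no earlier bounds for this problem that take the memory into account. Work on private prediction from experts, such as [2], protects the losses observed in a round and does not hide the advice of the expert being followed. Epasto, Lyu and Manurangsi [9] bound the size of a private algorithm's memory, which we leave unrestricted.

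**Pan-privacy.** Dwork et al. [8] introduced privacy of the internal state. Our single-breach algorithm borrows their device of keeping one slightly biased bit per user. McGregor et al. [13] and Mir et al. [14] proved error bounds of order about $\sqrt n$ for inner products and distinct counts. Our single-breach lower bound belongs to this family, and its coordinate-wise information bound follows [13]. Cheu and Ullman [5] gave pan-private lower bounds for learning parities.

Two papers are closest to our open-memory results. Amin, Joseph and Mao [1] showed that pure pan-privacy against repeated intrusions is equivalent to sequentially interactive local privacy, when each step contains one protected record. In our problem each step processes all voters jointly, and a voter appears in every step. Feldman et al. [10] proved an $\Omega(\sqrt{nT})$ error bound for counting the devices on which an event occurs, when each device's state is continually exposed. Both papers use the factorization of the probability of a sequence of states. We use it too, and deduce that the Fourier coefficients of this probability, summed over a level, decay rapidly with the level.

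**Techniques.** Our hard distribution has limited independence and a large atom. The largest possible atom was studied by Benjamini, Gurel-Gurevich and Peled [3] and by Peled, Yadin and Yehudayoff [17]. We also need control of the higher moments, so we give a construction. Lemma 11 uses Montgomery-Smith's splitting of a Rademacher sum [15]. Our algorithms pay for privacy only in uncertain rounds, which they detect by sampling twice. This idea comes from the target-charging technique of Cohen and Lyu [6]. We also use the polynomial potential of the $p$-norm algorithm [12, 4].

## 4 Our Results and Contributions

**Main results.** Our first result gives the optimal loss in both settings.

**Theorem 1.** *Fix $m\ge2$, $D,R\ge0$ and $\alpha\in(0,1)$. Let $n\to\infty$ with $P=\lceil n^\alpha\rceil$, $T=n^{\Theta(1)}$, $n^{-o(1)}\le\epsilon\le1$ and $n^{-O(1)}\le\delta\le n^{-2}$. Against an oblivious adversary, the optimal loss under $(\epsilon,\delta)$-privacy is as follows.*

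*(a) If $\alpha<1/2$, it is at least $(1/2-o(1))T$, both against a single breach and with open memory.*

*(b) If $\alpha>1/2$, it is $\Theta(\log n)$ against a single breach.*

*(c) If $\alpha>1/2$, then with open memory it is*
$$\log n\cdot\left(\frac{\log n}{\epsilon}\right)^{\kappa+o(1)},\qquad\text{where }\kappa=\frac{4(1-\alpha)}{2\alpha-1}.$$

Theorems 7, 8, 9 and 12 give non-asymptotic bounds for arbitrary $D$ and $R$. Our second result explains why we allow $\delta>0$.

**Theorem 2.** *Let $n\ge2P$. If an algorithm is $(\epsilon,0)$-private with open memory and has worst-case expected loss at most $T/4$, then $\epsilon\ge T/(16P)$.*

**Discussion of our results.** Throughout the regime of Theorem 1, p-REC has loss $O(\log n)$ with $\epsilon=n^{-\Omega(1)}$. The near absence of a trade-off found in [11] therefore depends on secure storage.

The exponent $\kappa$ has a short explanation. Suppose that a voter's weight is a polynomial of degree $2r-1$ in his/her track record. Such weights single out the peers after about $r(n/P)^{1/r}$ mistakes. Keeping them in open memory multiplies the noise by about $(r/\epsilon)^{2r-1}$, and the noise of $n$ voters must not drown the signal of $P$ peers. So we need roughly $(r/\epsilon)^{2r}\sqrt n\le P$, and the largest such $r$ gives $\kappa$. Our lower bound shows that no algorithm of any form has a better exponent.

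We do not determine the optimal loss for a fixed number of breaches greater than one, or when the votes may react to the exposed memory.

## 5 Preliminaries

We use Pinsker's, Hoeffding's and the Paley–Zygmund inequalities, along with two other standard facts. First, every $f:\{\pm1\}^k\to\mathbb R$ of degree at most $d$ satisfies, under the uniform measure [16, Theorem 9.22],
$$\|f\|_2\le e^d\|f\|_1.\tag{1}$$
Second, for even $p\ge2$ and vectors $x\neq0$ and $h$, the smoothness of the squared $p$-norm [12, 4] gives
$$\|x+h\|_p^2\le\|x\|_p^2+2\|x\|_p^{2-p}\sum_ix_i^{p-1}h_i+(p-1)\|h\|_p^2.\tag{2}$$
We also use the basic properties of differential privacy [7].

### 5.1 Random Instances

Assume $P\ge12\ln n$ and put $q=4P/n$. Let $\ell\le T$, and let $\mu$ be a distribution on $\{\pm1\}^\ell$ with unbiased coordinates and $\mu(\mathbf 1)\ge q$.

Name two objects of each round $+1$ and $-1$. The client likes only $y_t$, where the $y_t$ are independent uniform signs. Each of the $n$ voters independently draws $X_i\sim\mu$. Voter $i$ votes for $y_tX_{it}$ in round $t\le\ell$, and for $y_t$ afterwards.

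For a voter $i$, call a fixing of $y$ and $X_{-i}=(X_j)_{j\ne i}$ *safe* if at least $P$ of these $X_j$ equal $\mathbf 1$. Their expected number is at least $2P$. By Chernoff's bound, the fixing is unsafe with probability at most $e^{-P/4}\le n^{-3}$.

Take a private algorithm, a round $t\le\ell$, a voter $i$ and a safe fixing. Let $V=Z_{t-1}$ in the single-breach setting, and let $V=(Z_0,b_1,\dots,b_{t-1},Z_{t-1})$ in the open-memory setting. Let $F_x$ be the law of $V$ given $X_i=x$, and let $\bar F$ be the average of $F_x$ over uniform $x$. Call a value $v$ with $\bar F(v)>0$ *atypical for $x$* if $|\ln(F_x(v)/\bar F(v))|>3\epsilon$.

**Lemma 3.** *For every $x$, the values atypical for $x$ have $\bar F$-measure at most $12\delta/\epsilon$. Also, $\Pr[V\in S]\le8\bar F(S)+4\delta$ for every $S$.*

*Proof.* We can replace $x$ by any $x'$ by deleting voter $i$ and adding him/her back. All three instances are admissible. Hence $F_x$ is $(2\epsilon,4\delta)$-close to $F_{x'}$, and by averaging also to $\bar F$. This gives the second claim.

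Let $S^+=\{F_x>e^{3\epsilon}\bar F\}$ and $S^-=\{F_x<e^{-3\epsilon}\bar F\}$. Closeness gives
$$e^{3\epsilon}\bar F(S^+)\le e^{2\epsilon}\bar F(S^+)+4\delta,\qquad\bar F(S^-)\le e^{-\epsilon}\bar F(S^-)+4\delta.$$
So $\bar F(S^+)\le4\delta/\epsilon$ and $\bar F(S^-)\le8\delta/\epsilon$. ∎

Under the same fixing, let $\theta(v)=\mathbb E[X_{it}\mid V=v]$. This measures how well $V$ predicts whether voter $i$ is about to be right.

**Lemma 4.** *If $\mathbb E[\theta(V)^2]\le\gamma$ for every $i$, every $t\le\ell$ and every safe fixing, then the worst-case expected loss is at least $\ell\,(\frac12-\sqrt{n\gamma}-\frac1n)$.*

*Proof.* The vector $Y=(X_{1t},\dots,X_{nt})$ is uniform. By the chain rule and the independence of the voters,
$$I(Z_{t-1};Y)\le\sum_iI(V;X_{it}\mid y,X_{-i})\le n\gamma+n^{-2}.$$
The last step uses that a sign with mean $\theta$ has relative entropy at most $\theta^2\le1$ from a uniform sign.

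By Pinsker's inequality, the law of $(Z_{t-1},Y)$ is within total variation $\sqrt{(n\gamma+n^{-2})/2}$ of the product of its marginals. This pair is independent of $y_t$. Under the product law, the algorithm's input $(Z_{t-1},y_tY)$ would also be independent of $y_t$, and it would err with probability at least $1/2$. So it errs in round $t$ with probability at least $\frac12-\sqrt{n\gamma}-\frac1{\sqrt2n}$.

Sum over $t\le\ell$. Inadmissible instances contribute at most $\ell n^{-3}$ to this sum, and the claim follows. ∎

### 5.2 A Common Recommendation Loop

Both of our algorithms keep a *cell* for each identifier $i\in\{1,\dots,n\}$. The cell determines a noisy weight $\hat w_i\in[-B,B]$, which may be negative. The memory consists of the cells and a *log*. The loop below has a budget of $N$ updates and requires $\delta>0$.

> **Algorithm 1: the common loop.**
>
> Set $\beta=\ln(4/\delta)$ and $\sigma=12B\sqrt{\beta(N+\beta)}/\epsilon$. Initialize the cells independently. In each round:
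>
> 1. For each object $j$, let $\hat W_j$ be the sum of $\hat w_i$ over the voters who vote for $j$.
> 2. Draw $b$ and $b'$ independently, choosing $j$ with probability proportional to $e^{\hat W_j/\sigma}$.
> 3. Recommend $b$. Append $b$, $b'$ and the feedback to the log.
> 4. If $b$ is disliked or $b\ne b'$, perform an *update*: change each cell using only its content, the log, its voter's current vote and its own coins.
>
> After $N$ updates, *give up*: freeze the cells, and in each later round recommend and log a uniformly random $b=b'$.

In the analysis we imagine that each cell's coins are drawn in advance. On a fixed instance, any list of updates (round, $b$, $b'$) can be replayed on the cells. Let $w_i$ be the mean of $\hat w_i$ in such a replay, with no conditioning on the list actually occurring. During an execution, $w_i$ refers to the list so far. Let $W_j$ be the sum of $w_i$ over the voters for $j$.

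**Lemma 5.** *Let $\epsilon\ge n^{-1/2}$. There is $\Delta=O(B\sqrt{nN}\ln^2\frac T\delta)$ such that, with probability at least $1-2/T$, every round before giving up satisfies*
$$\min\{W_b,W_{b'}\}\ge\max_jW_j-\Delta.$$

*Proof.* There are at most $H=(m^2T+1)^N$ lists of updates. For a fixed list, the $\hat w_i$ are independent. Apply Hoeffding's inequality and a union bound over lists, rounds and objects. Except with probability $1/T$, we always have
$$|\hat W_j-W_j|\le\Delta_1:=B\sqrt{2n\ln(2mT^2H)}.$$
Except with probability $1/T$, each of the at most $2T$ draws has $\hat W$-value within $\Delta_2:=\sigma\ln(2mT^2)$ of the largest. Take $\Delta=2\Delta_1+\Delta_2$. ∎

The *exposed part* of a cell is its content at the time of the breach or, with open memory, its entire history.

**Lemma 6.** *Suppose that, in the replay of any fixed log, the exposed part of a cell has $(\epsilon/2,0)$-close laws when its voter is present (with any votes) and when he/she is absent. Then the algorithm is $(\epsilon,\delta)$-private in the corresponding setting.*

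*Proof.* Take adjacent instances that differ in voter $i$. We first fix the coins of all cells and show that the two laws of the log are $(\epsilon/2,\delta/2)$-close.

Condition on a prefix of the log before giving up. Let $\pi$ and $\pi'$ be the two distributions in step 2, in either order. The scores differ in one coordinate, by at most $B$. So $\pi'_j\propto\pi_je^{-h_j}$, where $|h_j|\le a:=B/\sigma$ and $h$ vanishes at a most likely object of $\pi$. Let $\rho_t=1-\sum_j\pi_j^2$ be the probability that $b\ne b'$. Since $\rho_t\ge1-\max_j\pi_j$, we have $\mathbb E_\pi h^2\le a^2\rho_t$.

Put $\lambda=4\beta/\epsilon$, so that $\lambda\ge1$ and $\lambda a\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_\pi(\pi/\pi')^\lambda=\mathbb E_\pi e^{\lambda h}\,(\mathbb E_\pi e^{-h})^\lambda\le e^{(\lambda^2+\lambda)\mathbb E_\pi h^2}\le e^{2\lambda^2a^2\rho_t}.$$
Let $\mathcal E$ be the accumulated log-likelihood ratio, and set $\rho_t=0$ after giving up. Each round has two draws, so $\exp(\lambda\mathcal E-4\lambda^2a^2\sum_t\rho_t)$ is a supermartingale. So is $\exp\sum_t(\rho_t/2-1[b_t\ne b'_t])$, because $1-(1-e^{-1})\rho\le e^{-\rho/2}$.

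At most $N$ rounds have $b\ne b'$. By Markov's inequality, except with probability $2e^{-\beta}=\delta/2$, we have $\sum_t\rho_t\le2(N+\beta)$ and
$$\mathcal E\le\beta/\lambda+8\lambda a^2(N+\beta)\le\epsilon/2.$$
This proves that the laws of the log are close.

Now consider a hybrid experiment, in which the log is generated without voter $i$, but cell $i$ is updated as if he/she were present. For fixed cell coins, the attacker's view is the same function of the log in the hybrid and in the execution with $i$. These two views are therefore $(\epsilon/2,\delta/2)$-close.

In the hybrid and in the execution without $i$, the log and the other cells have the same joint law, and they are independent of the coins of cell $i$. By hypothesis these two views are $(\epsilon/2,0)$-close. Since $e^{\epsilon/2}\delta/2\le\delta$, the lemma follows. ∎

## 6 The Setting with a Single Breach

### 6.1 Lower Bound

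**Theorem 7.** *Let $12\ln n\le P\le n/16$. For any $D,R\ge0$, every algorithm that is $(\epsilon,\delta)$-private against a single breach has worst-case expected loss at least*
$$T\left(\frac12-\frac{168\,\epsilon P}{\sqrt n}-14\sqrt{\frac{n\delta}\epsilon}-\frac1n\right).$$

*Proof.* We balance the peers with voters who are always wrong. In Section 5.1, take $\ell=T$. Let $\mu$ output $\mathbf 1$ with probability $q$, $-\mathbf 1$ with probability $q$, and a uniform vector otherwise. Since $F_x$ does not depend on $x_t$,
$$\theta(v)=\frac{q\,(F_{\mathbf 1}(v)-F_{-\mathbf 1}(v))}{q\,(F_{\mathbf 1}(v)+F_{-\mathbf 1}(v))+(1-2q)\bar F(v)}.$$
If $v$ is atypical for neither $\mathbf 1$ nor $-\mathbf 1$, then $q\le1/4$ gives
$$|\theta(v)|\le2q(e^{3\epsilon}-e^{-3\epsilon})\le42q\epsilon.$$
By Lemma 3, the other values have probability at most $196\delta/\epsilon$. Apply Lemma 4 with $\gamma=(42q\epsilon)^2+196\delta/\epsilon$. ∎

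### 6.2 Algorithm

The b-REC algorithm ("b" for breach) is Algorithm 1 with
$$\tau=\epsilon/4,\qquad B=1/\tau,\qquad N=\left\lfloor8m(D+R+1)\ln\tfrac{4n}P\right\rfloor+1.$$
Cell $i$ holds one sign $z_i$, initially of mean $\tau$, and $\hat w_i=z_i/\tau$. To *reset* a cell is to overwrite it with a uniform sign. An update works as follows.

- If $b$ is disliked, reset the cell of each voter for $b$ with probability $\eta_1=\frac1{2(R+1)}$.
- Otherwise, reset the cell of each voter for $b'$ with probability $\eta_2=\frac1{2(D+R+1)}$.

**Theorem 8.** *For $\delta>0$, b-REC is $(\epsilon,\delta)$-private against a single breach. There is a constant $K=K(m)\ge1$ such that its worst-case expected loss is $O((R+1)\log\frac{4n}P)$ whenever*
$$P\ge\frac K\epsilon\sqrt{n(D+R+1)\ln\tfrac{4n}P}\;\ln^2\tfrac T\delta.$$

**Loss analysis of b-REC.** Each mean weight $w_i$ starts at $1$. It is multiplied by $1-\eta_1$ or $1-\eta_2$ whenever the corresponding rule applies to $i$.

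The first rule applies to a peer at most $R$ times. The second applies only if the peer voted for a disliked object or the client likes two objects, so at most $D+R$ times. Every peer therefore keeps $w_i\ge1/4$, and the total $W=\sum_jW_j$ stays in $[P/4,n]$.

The hypothesis and $P\le n$ imply $\epsilon\ge n^{-1/2}$. For large $K$, they also give $\Delta\le P/(8m)$. On the event of Lemma 5, both $W_b$ and $W_{b'}$ are then at least $W/(2m)$. So the two kinds of update multiply $W$ by at most $1-\frac{\eta_1}{2m}$ and $1-\frac{\eta_2}{2m}$, respectively.

Hence there are at most $4m(R+1)\ln\frac{4n}P$ updates of the first kind and at most $4m(D+R+1)\ln\frac{4n}P$ of the second. The algorithm never gives up, and its loss is the number of updates of the first kind. Failure of the event adds at most $2$ to the expected loss.

**Privacy analysis of b-REC.** In any replay, the exposed part of a cell is one sign with mean in $[0,\tau]$. Any two such signs are $(2\tau,0)$-close, so Lemma 6 applies. This proves Theorem 8. ∎

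## 7 The Setting with Open Memory

### 7.1 Lower Bound

We begin with pure privacy.

*Proof of Theorem 2.* Let the client like only $y_t\in\{\pm1\}$, where $y$ is uniform, and take two groups of $P$ voters. In instance $0$, everyone votes for $y_t$. In instance $k\in\{1,2\}$, group $k$ votes for $y_t$ and the other group votes for $-y_t$. Instances $0$ and $k$ are joined by $2P$ adjacent steps through admissible instances. So the relative entropy of the view on instance $0$ from the view on instance $k$ is at most $2P\epsilon$.

Generate $Z_{t-1}$ on instance $0$. Let $p_{t,k}$ be the probability of recommending $y_t$ from this state, when given the round-$t$ votes of instance $k$. The view contains every state, so the chain rule and Pinsker's inequality give
$$2P\epsilon\ge2\sum_t\mathbb E(p_{t,0}-p_{t,k})^2\qquad(k=1,2).$$
The state $Z_{t-1}$ is independent of $y_t$, and negating $y_t$ exchanges the round-$t$ votes of instances $1$ and $2$. Thus $\mathbb E[p_{t,1}+p_{t,2}]\le1$. By the loss guarantee, the average of $\mathbb Ep_{t,0}$ over $t$ is at least $3/4$. Averaging over $k$ and using Jensen's inequality gives $2P\epsilon\ge2T/16$. ∎

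We now state our main lower bound.

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Let $P\ge12\ln n$, and let $r\le\ell\le T$ be positive integers with*
$$\left(\frac{e^3\ell}r\right)^r\le\frac n{8P},\qquad P\le\sqrt n\left(\frac{cr}\epsilon\right)^{2r+1},\qquad\delta\le\frac{c^r\epsilon}n.$$
*For any $D,R\ge0$, every algorithm that is $(\epsilon,\delta)$-private with open memory has worst-case expected loss at least $\ell/4$.*

The proof has two parts. First we hide the peers in a population whose track records look uniform on any $2r+1$ rounds. Then we show that a private open memory retains almost nothing about correlations of higher order.

**Lemma 10.** *Let $1\le r\le\ell$, $M=(e^3\ell/r)^r$ and $2qM\le1$. There is a permutation-invariant distribution $\mu$ on $\{\pm1\}^\ell$ with $\mu(\mathbf 1)\ge q$ whose moments $\mu_j=\mathbb E_\mu[x_1\cdots x_j]$, $1\le j\le\ell$, vanish for $j\le2r+1$ and satisfy $|\mu_j|\le4qe^{3r}$.*

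*Proof.* We work first on $\{\pm1\}^{2\ell}$. A function $f$ of degree at most $2r$ has at most $(e\ell/r)^{2r}$ nonzero Fourier coefficients. By Cauchy–Schwarz and (1),
$$|f(\mathbf 1)|\le(e\ell/r)^r\|f\|_2\le M\|f\|_1.$$
By the Hahn–Banach theorem, some $g$ with $\|g\|_\infty\le M$ satisfies $\mathbb E[gf]=f(\mathbf 1)$ for all such $f$. Equivalently, $\hat g(A)=1$ whenever $|A|\le2r$. Averaging over permutations, we may take $g$ symmetric.

For $2r\le|A|\le\ell$, Parseval's identity and symmetry give
$$|\hat g(A)|\le M\binom{2\ell}{|A|}^{-1/2}\le M\binom{2\ell}{2r}^{-1/2}\le M(\ell/r)^{-r}=e^{3r}.$$
Define
$$\nu(x)=2q\cdot1[x=\mathbf 1]+2^{-2\ell}\bigl(1-2qg(x)\bigr).$$
This is nonnegative and sums to $1$. Its moment on a nonempty set $A$ is $2q(1-\hat g(A))$.

To sample from $\mu$, sample from $\nu$, keep the first $\ell$ coordinates, and multiply them all by one uniform sign. The odd moments vanish, the even moments are unchanged, and $\mu(\mathbf 1)\ge q$. ∎

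**Lemma 11.** *Let $r\ge1$ be an integer, let $a_1,\dots,a_k\in[-1,1]$, and let $G(x)=\prod_s(1+a_sx_s)$. Suppose that $|\ln G(x)|\le3\epsilon$ holds for $x=\pm\mathbf 1$, and fails for less than a $2^{-6r}$ fraction of $x\in\{\pm1\}^k$. Write $\prod_s(1+a_sz)=\sum_jH_jz^j$. Then*
$$\sum_{j\ge2r+1}|H_j|\le2e^{108r}\left(\frac\epsilon{2r}\right)^{2r+1}.$$

*Proof.* Since $G(\pm\mathbf 1)>0$, all $|a_s|<1$. Let $\tilde a_s=\operatorname{artanh}a_s$, so that $|\tilde a_s|\ge|a_s|$, and let
$$S(x)=\sum_s\tilde a_sx_s=\tfrac12\bigl(\ln G(x)-\ln G(-x)\bigr).$$
For uniform $x$, the hypothesis gives
$$\Pr[S>3\epsilon]<2\cdot2^{-6r}\le\tfrac12(3/32)^r.\tag{3}$$

Let the *head* consist of the $r$ indices with the largest $|\tilde a_s|$, or of all indices if $k<r$. The remaining indices form the *tail*. With probability at least $2^{-r-1}$, every head term of $S$ is nonnegative and so is the tail sum. By (3),
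$$\sum_{\rm head}|\tilde a_s|\le3\epsilon.\tag{4}$$
In particular, $|\tilde a_s|\le3\epsilon/r$ on the tail. We claim that
$$\sum_{\rm tail}\tilde a_s^2\le45\epsilon^2/r.\tag{5}$$
Otherwise, we can greedily choose $r$ disjoint blocks in the tail, each with $\sum\tilde a_s^2$ in $(36\epsilon^2/r^2,\,45\epsilon^2/r^2]$. A block's contribution $Y$ to $S$ is symmetric and satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. By Paley–Zygmund, $Y>3\epsilon/r$ with probability at least $3/32$. The blocks are independent, and the remaining terms have a nonnegative sum with probability at least $1/2$. This contradicts (3), so (5) holds.

Next, $-3\epsilon\le\ln G(\pm\mathbf 1)\le\pm\sum_sa_s$ gives $|\sum_sa_s|\le3\epsilon$. Together with (4), this yields $|\sum_{\rm tail}a_s|\le6\epsilon$.

Let $z$ be complex with $|z|=2r/\epsilon$. On the head, use $|1+a_sz|\le e^{|a_s||z|}$. On the tail, use $|1+a_sz|^2\le\exp(2a_s\operatorname{Re}z+a_s^2|z|^2)$. We obtain
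$$\Bigl|\prod_s(1+a_sz)\Bigr|\le\exp\left(3\epsilon|z|+6\epsilon|z|+\frac{45\epsilon^2|z|^2}{2r}\right)=e^{108r}.$$
Cauchy's estimate gives $|H_j|\le e^{108r}(\epsilon/2r)^j$. Since $\epsilon/2r\le1/2$, summing over $j\ge2r+1$ proves the lemma. ∎

*Proof of Theorem 9.* Use the random instance of Section 5.1 with the distribution of Lemma 10. The first hypothesis is exactly $2qM\le1$. Fix $i$, $t\le\ell$ and a safe fixing.

A value $v$ of $V$ specifies every state before round $t$. So $F_x(v)$ is a product of transition probabilities, and the $s$th of them depends on $x$ only through $x_s$. Whenever $\bar F(v)>0$, we can therefore write
$$F_x(v)=\bar F(v)\,G_v(x),\qquad G_v(x)=\prod_{s<t}\bigl(1+a_s(v)x_s\bigr),\qquad a_s(v)\in[-1,1].$$
This is the step that needs open memory.

Call $v$ *good* if $G_v$ satisfies the hypothesis of Lemma 11. By Lemma 3, the fraction of $x$ for which $v$ is atypical has $\bar F$-expectation at most $12\delta/\epsilon$. Apply Markov's inequality, and add the two cases $x=\pm\mathbf 1$. This gives
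$$\bar F(\text{not good})\le(2^{6r}+2)\cdot12\delta/\epsilon.$$
By the second part of Lemma 3 and the hypothesis on $\delta$, the value of $V$ is good except with probability $1/(100n)$, provided that $c$ is small enough.

For good $v$, Bayes' rule and the permutation invariance of $\mu$ give
$$\theta(v)=\frac{\mathbb E_\mu[x_tG_v(x)]}{\mathbb E_\mu[G_v(x)]}=\frac{\sum_{j=0}^{t-1}\mu_{j+1}H_j}{1+\sum_{j=1}^{t-1}\mu_jH_j}.$$
All terms with $j\le2r$ vanish in both sums. By Lemmas 10 and 11, each sum has absolute value at most
$$\zeta=8qe^{111r}\left(\frac\epsilon{2r}\right)^{2r+1}\le\frac{32e^{111r}(c/2)^{2r+1}}{\sqrt n}\le\frac1{20\sqrt n},$$
again for small $c$. Hence $\theta(v)^2\le4\zeta^2\le1/(100n)$.

Lemma 4 now applies with $\gamma=1/(50n)$. The first hypothesis implies $n\ge8e^3$, so the resulting bound is at least $\ell/4$. ∎

### 7.2 Algorithm

The b-REC algorithm is not private with open memory, because a sign that changes reveals a vote. The o-REC algorithm ("o" for open) never overwrites a sign. It takes an integer $r\ge1$ and runs Algorithm 1 with
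$$d=2r-1,\qquad\tau=\frac\epsilon{4d},\qquad B=\tau^{-d},\qquad N=\left\lceil4m(D+R)+64m^2r(n/P)^{1/r}\right\rceil.$$

At an update, a voter $i\in\mathcal U$ has the *gain*
$$u_i=\begin{cases}\frac1m-1[i\text{ votes for }b]&\text{if }b\text{ is disliked},\\[2pt]1[i\text{ votes for }b]-1[i\text{ votes for }b']&\text{otherwise.}\end{cases}$$
For $i\notin\mathcal U$ we set $u_i=0$. Gains are not stored.

Each cell has $d$ slots. Every slot starts with the value $0$ and an independent uniform index in $\{1,\dots,N\}$. At the update with that index, the slot receives an independent sign of mean $\tau u_i$. The weight $\hat w_i$ is $\tau^{-d}$ times the product of the $d$ values.

**Theorem 12.** *For $\delta>0$, o-REC is $(\epsilon,\delta)$-private with open memory. There is a constant $K=K(m)\ge1$ such that its worst-case expected loss is at most $N+2=O(D+R+r(n/P)^{1/r})$ whenever*
$$P\ge\left(\frac{Kr}\epsilon\right)^{2r-1}\sqrt{nN}\;\ln^2\frac T\delta.$$

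**Loss analysis of o-REC.** Put $p=2r$, and let $x_i$ be the sum of the gains of $i$ so far, divided by $N$. In a replay, the slots of cell $i$ are independent and each has mean $\tau x_i$. Thus $w_i=x_i^{p-1}$.

The hypothesis implies $\epsilon\ge n^{-1/2}$ and, for large $K$,
$$\Delta\le\frac P{2(4m)^p}.\tag{6}$$
We show that fewer than $N$ updates occur on the event of Lemma 5. Every loss causes an update, so this proves the bound. Suppose for contradiction that $N$ updates occur.

At an update, $\sum_iw_iu_i$ equals either $\frac1m\sum_jW_j-W_b$ or $W_b-W_{b'}$. In both cases Lemma 5 gives
$$\sum_ix_i^{p-1}u_i\le\Delta.\tag{7}$$

A peer gains at least $1/m$ at an update, unless he/she votes for a disliked object or the client likes several objects. There are at most $D+R$ such exceptions, and every gain is at least $-1$. So each peer ends with
$$x_i\ge\frac1m-\frac{2(D+R)}N\ge\frac1{2m}.$$
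Hence the final vector satisfies $\|x\|_p\ge\Gamma:=P^{1/p}/(2m)$.

By the choice of $N$, each increment $h=u/N$ has
$$\|h\|_p^2\le\frac{n^{1/r}}{N^2}\le\frac{\Gamma^2}{16rN},$$
and in particular $\|h\|_p\le\Gamma/8$. Consider the last time at which $\|x\|_p\le\Gamma/2$. After the next update, $\|x\|_p\le5\Gamma/8$. Every later update starts from $\|x\|_p>\Gamma/2$. Applying (2) and (7) to these later updates, and then (6), we get
$$\Gamma^2\le\frac{25}{64}\Gamma^2+2\left(\frac\Gamma2\right)^{2-p}\Delta+\frac{\Gamma^2}8=\Gamma^2\left(\frac{33}{64}+\frac{(4m)^p\Delta}{2P}\right)\le\frac{49}{64}\Gamma^2.$$
This is a contradiction.

**Privacy analysis of o-REC.** Given the log, the history of a cell is determined by its $d$ indices and at most $d$ signs. The indices do not depend on the votes. Given the indices, the signs are independent. They are uniform if the voter is absent, and have means in $[-\tau,\tau]$ otherwise. The two laws are thus $(2\tau d,0)$-close, and $2\tau d=\epsilon/2$. Lemma 6 completes the proof of Theorem 12. ∎

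We can now combine our bounds.

*Proof of Theorem 1.* Part (a) follows from Theorem 7, since privacy with open memory implies privacy against a single breach. Part (b) follows from Theorem 8 and the $\Omega(\log\frac nP)$ bound of [11, Theorem 6].

For part (c), put
$$\Lambda=\frac{\ln n}\epsilon,\qquad r^*=\frac{(2\alpha-1)\ln n}{4\ln\Lambda}.$$
We have $\Lambda\to\infty$ and $\Lambda=n^{o(1)}$. Therefore $r^*\to\infty$, $r^*=o(\ln n)$, and
$$r^*=\Lambda^{-o(1)}\ln n,\qquad\frac{r^*}\epsilon=\Lambda^{1-o(1)},\qquad\Lambda^{2r^*}=n^{\alpha-1/2},\qquad n^{(1-\alpha)/r^*}=\Lambda^\kappa.$$
Fix $\xi\in(0,1)$.

For the lower bound, take $r=\lceil(1+\xi)r^*\rceil$ and
$$\ell=\left\lfloor e^{-3}r\left(\frac n{8P}\right)^{1/r}\right\rfloor=\Lambda^{\kappa/(1+\xi)+o(1)}\ln n.$$
For large $n$ we have $r\le\ell=n^{o(1)}\le T$. Also,
$$(cr/\epsilon)^{2r+1}=n^{(1+\xi)(\alpha-1/2)+o(1)}\ge P/\sqrt n,\qquad c^r\epsilon/n=n^{-1-o(1)}\ge\delta.$$
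So Theorem 9 gives loss at least $\ell/4$.

For the upper bound, run o-REC with $r=\lfloor(1-\xi)r^*\rfloor$. Then
$$N=\Lambda^{\kappa/(1-\xi)+o(1)}\ln n=n^{o(1)}.$$
The number of peers required by Theorem 12 is $n^{1/2+(1-\xi)(\alpha-1/2)+o(1)}$, which is less than $P$ for large $n$. So the loss is at most $N+2$. Since $\xi$ is arbitrary, part (c) follows. ∎

## References

[1] K. Amin, M. Joseph and J. Mao. Pan-private uniformity testing. COLT 2020. arXiv:1911.01452.

[2] H. Asi, V. Feldman, T. Koren and K. Talwar. Private online prediction from experts: separations and faster rates. COLT 2023. arXiv:2210.13537.

[3] I. Benjamini, O. Gurel-Gurevich and R. Peled. On k-wise independent distributions and Boolean functions. arXiv preprint, 2012.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021. arXiv:2009.08000.

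[6] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. NeurIPS 2023. arXiv:2302.11044.

[7] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9, 2014.

[8] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum and S. Yekhanin. Pan-private streaming algorithms. ICS 2010.

[9] A. Epasto, X. Lyu and P. Manurangsi. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209, 2026.

[10] V. Feldman, A. McMillan, G. N. Rothblum and K. Talwar. Local pan-privacy for federated analytics. arXiv:2503.11850, 2025.

[11] S. Gilbert, X. Liu and H. Yu. On differentially private online collaborative recommendation systems. arXiv:1510.08546, 2015.

[12] A. J. Grove, N. Littlestone and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning* 43, 2001.

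[13] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan. The limits of two-party differential privacy. FOCS 2010.

[14] D. Mir, S. Muthukrishnan, A. Nikolov and R. N. Wright. Pan-private algorithms: when memory does not help. arXiv:1009.1544, 2010.

[15] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the AMS* 109, 1990.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that k-wise independent bits are all 1. *Random Structures & Algorithms* 38, 2011.
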